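\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\suc}{\mathrm{suc}}
\newcommand{\Hind}{H_{\mathrm{ind}}}
\newcommand{\up}[1]{\lceil #1\rceil_{s}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The capacity of multi-stage group testing\\ with dependent items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless group testing in $r$ stages when the defective set has an arbitrary sparse prior. Dependence is measured by the factor $\kappa$ by which the sum of the marginal entropies exceeds the joint entropy. For every $\kappa$ we determine the capacity of this class of priors, by an explicit formula, to within four stages. For fixed $\kappa>1$ the capacity is $1-\sigma(\kappa)/(2r)+O(r^{-2})$, with $\sigma(\kappa)>0$ explicit. If $r$ and $\kappa$ grow with $(\ln\kappa)/r\to\Delta$, it tends to $\Delta/(e^\Delta-1)$. These results count the expected number of tests. We also prove a strong converse, for fixed test budgets and nearly uniform priors, which shows that no fixed number of stages reaches rate $1$ for any $\kappa>1$.
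\end{abstract}

\section{Introduction and notation}

\subsection{The group testing problem with dependent items}

A population $\{1,\dots,N\}$ contains an unknown set $U$ of defective items. A test is a subset of the population, and is positive exactly when it meets $U$. The aim, which goes back to Dorfman \cite{dorfman}, is to identify $U$ from few tests. We take $U$ to be random with a known distribution $P$, the prior, and write
\[
p_i=\pr(i\in U),\qquad \mu=\sum_i p_i,\qquad H=H(U),\qquad \Hind=\sum_i h(p_i).
\]
Here $h$ is the binary entropy function, and $\log$ has base $2$ throughout.

Kealy, Johnson and Piechocki \cite{kjp} treated independent items with unequal $p_i$, and gave conditions under which $(1+o(1))H$ adaptive tests suffice. They proposed dependent items, for instance with a Markov structure, as the next case to study. We allow dependence of any form, and measure its strength by the ratio $\Hind/H\ge1$. This is the factor that we stand to gain over treating the items as independent. For example, if occupied frequency bands form a stationary Markov chain with rare bursts of mean length $\kappa$, then $\Hind/H$ is asymptotically $\kappa$.

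If tests can be run one at a time, the whole gain is easy to collect (Remark \ref{rem:gm}). In applications tests are run in batches, and each batch takes time. An \emph{$r$-stage algorithm} uses at most $r$ batches. The tests of a batch are chosen from the outcomes of earlier batches and private randomness, and all of them are paid for. We write $T$ for the total number of tests and $\pr(\suc)$ for the probability that the output equals $U$. Our question is how much of the gain can be collected in $r$ stages.

\subsection{Group testing capacity in $r$ stages}

As in \cite{bja,kjp}, we measure performance in bits learned per test.

\begin{definition}\label{def:cap}
A sequence of priors is \emph{$\kappa$-dependent} if
\[
H\to\infty,\qquad \mu/H\to0,\qquad \limsup \Hind/H\le\kappa .
\]
The capacity $C_r(\kappa)$ is the supremum of those $R$ such that every $\kappa$-dependent sequence admits $r$-stage algorithms with $\pr(\suc)\to1$ and $\liminf H/\ep T\ge R$.
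\end{definition}

\begin{remark}
The sparsity condition $\mu/H\to0$ is the one used in \cite{kjp}. Some such condition is needed: if $U$ is the complement of one uniformly chosen item, then $H=\log N$ but order $N$ tests are required. We use $\ep T$ because $\log(1/P(U))$ need not concentrate for a general prior. Fixed budgets are treated in Theorem \ref{thm:flat} and Corollary \ref{cor:fixed}.
\end{remark}

\subsection{Main results}

Put
\[
\phi(x)=\frac{x}{e^x-1},\qquad g(x)=\frac{e^x-1-x}{x^2},
\]
with $\phi(0)=1$ and $g(0)=1/2$. For $\kappa>1$, the function $x+\kappa\phi(x)$ has a unique real minimiser $\Lambda$ and a positive minimum $\sigma(\kappa)$ (see Section \ref{sec:round}). Define
\begin{equation}\label{eq:Psi}
\Psi_r(\kappa)=1+\frac{\sigma(\kappa)}{r}\;g\!\left(\frac{\Lambda}{r}\right).
\end{equation}
This decreases from $\kappa$ at $r=1$ to $1$ as $r\to\infty$. Our main result identifies it as the cost per bit, up to a shift of four stages.

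\begin{theorem}\label{thm:main}
For every $\kappa>1$,
\[
\frac1{\Psi_{r-4}(\kappa)}\;\le\; C_r(\kappa)\;\le\;\frac1{\Psi_r(\kappa)} .
\]
The upper bound holds for all $r\ge1$, and the lower bound for all $r\ge5$.
\end{theorem}

\begin{corollary}\label{cor:limits}
\begin{enumerate}
\item For fixed $\kappa>1$, as $r\to\infty$, we have $C_r(\kappa)=1-\sigma(\kappa)/(2r)+O(r^{-2})$. Moreover $\sigma(\kappa)\sim\ln\kappa$ as $\kappa\to\infty$.
\item If $r,\kappa\to\infty$ with $(\ln\kappa)/r\to\Delta\in[0,\infty)$, then $C_r(\kappa)\to\phi(\Delta)=\Delta/(e^\Delta-1)$.
\end{enumerate}
\end{corollary}

The priors used for the upper bound in Theorem \ref{thm:main} leave the algorithm unsure of how many bits it has to learn. Our second theorem shows that a loss remains when this uncertainty is removed. Call a sequence of priors \emph{flat} if $\log(1/P(u))=(1+o(1))H$ uniformly over $u$ in the support. Put
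\begin{equation}\label{eq:Gamma}
J(\alpha)=\alpha\log\Big(1+\frac1\alpha\Big),\qquad
\chi(\alpha)=\ln\frac1\alpha-1+\alpha,\qquad
\Gamma(\Delta)=\sup_{0<\alpha\le1}\frac{1-\chi(\alpha)/\Delta}{J(\alpha)} .
\end{equation}

\begin{theorem}\label{thm:flat}
Let $\kappa>1$, and let $L>0$ solve $(e^L-1)/L=\kappa$. There is a flat $\kappa$-dependent sequence of priors such that, for every fixed $r\ge1$ and $\delta>0$, all $r$-stage algorithms using at most $(\Gamma(L/r)-\delta)H$ tests have $\pr(\suc)\to0$. Furthermore $\Gamma(L/r)\ge\kappa^{c/r}$ for an absolute constant $c>0$.
\end{theorem}

Call a sequence \emph{information stable} if $\log(1/P(U))/H\to1$ in probability. For such priors we obtain the strong capacity in the fixed-budget sense of \cite{kjp}.

\begin{corollary}\label{cor:fixed}
Take an information stable $\kappa$-dependent sequence, and let the permitted number of stages tend to infinity, however slowly. For each $\delta>0$, a budget of $(1+\delta)H$ tests allows $\pr(\suc)\to1$, and a budget of $(1-\delta)H$ forces $\pr(\suc)\to0$. For every $\kappa>1$, the first assertion is false in general if the number of stages is fixed.
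\end{corollary}

\section{Algorithms and existing results}

\subsection{Existing bounds}

For independent items, Li et al.\ \cite{li} used $2H+O(\mu)$ tests on average. The leading term was reduced to $H$ in \cite{kjp}, and strong converses were given by Johnson \cite{johnson}. For a uniformly random set of $N^\theta$ defectives, $0<\theta<1$, two stages already give rate $1$ \cite{scarlett,coja}.

Particular forms of dependence have been studied through community models \cite{nikolopoulos,ahn} and through model-based and graph-based priors \cite{lau}. The closest work on general priors is by Nikpey, Sarkar and Saeedi Bidokhti \cite{nikpey}. They give a fully adaptive algorithm using $O(H+\mu)$ expected tests when $|U|$ concentrates, and show that non-adaptive testing can be much more expensive. In the combinatorial version of Gonen, Langberg and Sprintson \cite{gonen}, $U$ lies in a known family $\mathcal E$ of sets of size at most $d$. There De Bonis gave a three-stage algorithm with $O(\sqrt d\log|\mathcal E|)$ tests \cite{debonis1}, and later improved it and extended it to more stages \cite{debonis2}.

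These multi-stage results give orders of magnitude. As far as we know, no leading constant was available for general priors with a limited number of stages, and it was not known whether some fixed number of stages gives rate $1$.

\subsection{Search algorithms}

The fully adaptive case follows from classical source coding.

\begin{remark}\label{rem:gm}
List the defectives as $u_1<u_2<\cdots$, with $u_0=0$ and a final symbol $N+1$. Once $u_{j-1}$ is known, testing $\{u_{j-1}+1,\dots,i\}$ tells us whether $u_j\le i$. Search for $u_j$ on the alphabetic tree of Gilbert and Moore \cite{gm} for its conditional distribution given $u_1,\dots,u_{j-1}$. A value of probability $q$ has depth at most $\log(1/q)+2$, so $\ep T\le H+2\mu+2$ for every prior. This procedure uses one stage per test.
\end{remark}

To clean up a small remainder, we use a result of De Bonis, G\c{a}sieniec and Vaccaro.

\begin{theorem}[\cite{dgv}]\label{thm:dgv}
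There is an absolute constant $c_0$ such that, for $1\le d\le n$, a two-stage algorithm identifies any set of at most $d$ defectives among $n$ items using at most $c_0\,d\log(en/d)$ tests.
\end{theorem}

\subsection{Summary of our contribution}\label{sec:algo}

Our algorithm has as parameters an integer $M\ge3$ and integers $0=l_0<l_1<\dots<l_m=M$, where $m\le r-3$. For $b=0,1,2,\dots$ put
\[
\epsilon=M^{-2},\qquad \epsilon_b=\frac{\epsilon}{(b+1)^2},\qquad n_b=\lceil(1+\epsilon)^b\rceil,\qquad t_b=\lceil\log(2r/\epsilon_b)\rceil .
\]
A \emph{half-test} on a set $S$ includes each item of $S$ independently with probability $1/2$. An item \emph{matches} some tests on $S$ if it belongs to exactly those that are positive.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item \emph{Bins (no tests).} Declare items with $\log(1/p_i)>H^2$ non-defective and discard them. Put each other item in bin $b$, for the least $b$ with $\log(1/p_i)\le Mn_b$. Let $N_b$ be the size of bin $b$, and $\mu_b$ the sum of its $p_i$.
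\item \emph{Search sets (one stage).} Send each item of bin $b$ independently and uniformly to one of $G_b=\lceil\mu_b/\epsilon_b^2\rceil$ search sets, and test every search set. Give up if some bin has more than $\epsilon_bG_b$ positive sets. Otherwise the positive sets become \emph{active}. A search set $S$ in bin $b$ is assigned $M$ \emph{layers}, each consisting of $n_S=n_b$ independent half-tests on $S$.
\item \emph{Rounds $j=1,\dots,m$ (one stage each).} On every active set, run layers $l_{j-1}+1,\dots,l_j$.

If $j<m$, also run $t_b$ further half-tests on it, called \emph{checks}. \emph{List} the items whose posterior probability of being defective is at least $1/2$, given all outcomes so far except this round's checks. If a listed item of an active set matches its checks, make one such item the \emph{guess} for that set, and retire the set.

If $j=m$, take as the guess for each active set an item that matches all its layers, if there is one.
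\item \emph{Clean-up (two stages).} Test every guess individually. In each bin with $d_b=\lfloor\mu_b/M\rfloor\ge1$, apply Theorem \ref{thm:dgv} with $d=d_b$ to the items that are not guesses, abandoning the search if it would exceed its test bound. Output the defectives found.
\end{enumerate}
\medskip

The analysis rests on four ideas.
\begin{enumerate}
\item After the first stage almost every defective is alone in its search set, so a half-test returns one random hash bit of its name.
\item If a set is still active after a round, its last layer was almost incompressible given everything else. This bounds the cost of the next round by a conditional entropy (Lemma \ref{lem:active}).
\item Choosing the $l_j$ then amounts to rounding a random number up to a grid of $m$ points (Lemma \ref{lem:round}). A random code of hidden size forces the same problem on every algorithm (Proposition \ref{prop:conv}).
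\item For flat priors we use a random tree code. Its undecoded levels look exchangeable to the algorithm, and this makes any large stage wasteful (Lemmas \ref{lem:stage} and \ref{lem:det}).
\end{enumerate}

\subsection{Wider context: coding with limited feedback}

Several ingredients come from elsewhere. Discarding and binning follow \cite{li,kjp}, and random isolation of defectives is standard in few-stage testing \cite{damaschke}. Sending hash bits until the receiver can decode is the interactive form of Slepian--Wolf coding \cite{sw,koz}. The randomly shifted geometric grid comes from online bidding \cite{bidding}. A related step-function approximation of an entropy curve governs parallel sampling in masked diffusion models \cite{ccl}. Both converses use soft covering \cite{hv} with a very small failure probability, as in \cite{cuff}. The tree code is modelled on Derrida's generalized random energy model \cite{derrida}.

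\section{Analysis and new bounds}

\subsection{Rounding up to a grid}\label{sec:round}

Direct calculation gives
\begin{equation}\label{eq:phiprime}
-\phi'(x)=\frac{xe^x-e^x+1}{(e^x-1)^2}=\int_0^1\frac{1-z}{1+(e^x-1)z}\,dz .
\end{equation}
The integral decreases strictly from $1$ to $0$ as $x$ runs over $\mathbb R$. Hence $x+\kappa\phi(x)$ has a unique minimiser $\Lambda$, given by $-\phi'(\Lambda)=1/\kappa$. Also $\sigma(\kappa)>\Lambda+\phi(\Lambda)=\phi(-\Lambda)>0$.

An \emph{$m$-grid} is a sequence $s$ with $0\le s_1\le\dots\le s_m=1$. For $z\in[0,1]$, let $\up z$ be the least $s_j\ge z$.

\begin{lemma}\label{lem:round}
Fix $\kappa>1$.
\begin{enumerate}
\item For $m\ge2$ there are $\gamma_0,\gamma_1>0$ with $\gamma_1+\kappa\gamma_0=\Psi_{m-1}(\kappa)$ such that every random variable $Z\in[0,1]$ has an $m$-grid with $\ep\up Z\le\gamma_1\ep Z+\gamma_0$.
\item There is a random variable $Z^*$, with positive density on $[0,1]$ and mean $1/\kappa$, such that $\ep\up{Z^*}\ge\Psi_m(\kappa)/\kappa$ for every $m\ge1$ and every $m$-grid.
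\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Suppose first that $\Lambda\neq0$. Put $A=e^\Lambda-1$ and $\zeta(v)=(e^{\Lambda v}-1)/A$. This function is increasing, with $\zeta(0)=0$ and $\zeta(1)=1$.

For part 1, take $\theta$ uniform on $[0,1]$ and $s_j=\min\{1,\zeta((j-1+\theta)/(m-1))\}$. If $z=\zeta(v)$, then $\up z\le\zeta(v+\theta'/(m-1))$ with $\theta'$ uniform on $[0,1]$. Writing $x=\Lambda/(m-1)$, the mean of this bound is $\gamma_1z+\gamma_0$, where
\[
\gamma_1=\frac{e^x-1}{x}=1+xg(x),\qquad \gamma_0=\frac{xg(x)}{A}.
\]
Both are positive, and $\gamma_1+\kappa\gamma_0=1+\sigma(\kappa)g(x)/(m-1)$. Average over $Z$ and fix a suitable $\theta$.

For part 2, let $\pr(Z^*>z)=(1-z)/(1+Az)$. The density is $(1+A)/(1+Az)^2$, and the mean is $1/\kappa$ by \eqref{eq:phiprime}. Write $s_j=\zeta(v_j)$, with $s_0=v_0=0$, and $x_j=\Lambda(v_j-v_{j-1})$. Then
\[
\int_{s_{j-1}}^{s_j}(s_j-z)\frac{1+A}{(1+Az)^2}\,dz=\frac{1+A}{A^2}\,(e^{x_j}-1-x_j).
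\]
Since $\sum_jx_j=\Lambda$, convexity gives
\[
\ep\up{Z^*}-\frac1\kappa\ge\frac{(1+A)\Lambda^2}{A^2}\cdot\frac{g(\Lambda/m)}{m}.
\]
By \eqref{eq:phiprime}, $(1+A)\Lambda/A^2=1/\kappa+1/A$. The first factor on the right is therefore $\sigma(\kappa)/\kappa$, as required.

If $\Lambda=0$ then $\kappa=2$ and $\Psi_m=1+1/m$. The same arguments apply with $\zeta(v)=v$, $\gamma_1=1$, $\gamma_0=1/(2(m-1))$ and $Z^*$ uniform.
\end{IEEEproof}

\subsection{Discarding items and forming search sets}

We now analyse Algorithm 1, assuming $H\ge2$. We regard all its coins as tossed in advance, including one for each item and each potential half-test.

Since $\sum_ip_i\log(1/p_i)\le\Hind$, the probability that a defective is discarded is at most $\Hind/H^2$. There are $O_M(\log H)$ non-empty bins. An item in bin $b$ satisfies $\log(1/p_i)\le Mn_b\le(1+\epsilon)\log(1/p_i)+M$. Writing $W=\sum_b\mu_bn_b$, we deduce
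\begin{equation}\label{eq:W}
N_b\le\mu_b2^{Mn_b},\qquad MW\le(1+\epsilon)\Hind+M\mu .
\end{equation}
By Markov's inequality, the algorithm gives up with probability at most $\sum_b\mu_b/(\epsilon_bG_b)\le\sum_b\epsilon_b\le2\epsilon$.

Call a search set \emph{single} if it contains exactly one defective. A defective in a bin is \emph{unlucky} if the algorithm does not give up and its search set
\begin{enumerate}
\item[(a)] is not single, or
\item[(b)] is single and is retired with a wrong guess, or
\item[(c)] is single, reaches round $m$, and contains another item matching all its layers.
\end{enumerate}
Unless the algorithm gives up, every other defective in a bin becomes a guess.

\begin{lemma}\label{lem:unlucky}
The expected number of unlucky items in bin $b$ is at most $3\epsilon_b\mu_b$.
\end{lemma}

\begin{IEEEproof}
For (a), condition on $U$ and on the search sets of all the defectives but one. If these occupy more than $\epsilon_bG_b$ sets of the bin, the algorithm gives up. Otherwise the remaining defective joins one of them with probability at most $\epsilon_b$.

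For (b), the posterior probabilities in bin $b$ have expected sum $\mu_b$, so in each round at most $2\mu_b$ of its items are listed on average. The coins for that round's checks are independent of $U$ and of the list. A non-defective item of a single set thus matches the checks with probability $2^{-t_b}$. The total contribution is at most $2r\mu_b2^{-t_b}\le\epsilon_b\mu_b$.

For (c), fix a defective. The expected number of other items that share its search set and belong to exactly the same layer tests is at most $N_b2^{-Mn_b}/G_b\le\epsilon_b^2$, by \eqref{eq:W}.
\end{IEEEproof}

\subsection{Counting the sets that remain active}

Let $\cR$ consist of all the coins and the outcomes of the first stage. Let $Y_l$ be the outcomes that layer $l$ would give on \emph{all} positive search sets, whether or not they have been retired. We take $Y_l$ to be empty if the algorithm gives up. Define
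\[
H_0=W,\qquad H_l=H(Y_l\mid Y_1,\dots,Y_{l-1},\cR)\quad(1\le l\le M).
\]
These numbers do not depend on $l_1,\dots,l_m$. The expected length of $Y_1$ is at most $W$, the layers are exchangeable, and all the $Y_l$ are functions of $U$ and the coins. Hence
\begin{equation}\label{eq:profile}
H_0\ge H_1\ge\dots\ge H_M,\qquad \sum_{l=1}^MH_l\le H .
\end{equation}

\begin{lemma}\label{lem:active}
For $0\le j<m$, the expected sum of $n_S$ over the sets $S$ active after round $j$ is at most $H_{l_j}+4W/M+3\mu$.
\end{lemma}

\begin{IEEEproof}
The case $j=0$ is clear. Let $j\ge1$ and $l=l_j$. Let $\cK$ consist of $\cR$, the outcomes of earlier rounds, and the outcomes of the layers before $l$ in round $j$. Let $Y_S$ be the outcome of layer $l$ on $S$ if $S$ is active during round $j$, and empty otherwise. We bound the entropy of $Y=(Y_S)_S$ given $\cK$ from both sides.

\emph{Upper bound.} By the chain rule,
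\[
H(Y\mid\cK)\le H(Y_1,\dots,Y_{l-1}\mid\cK)+H_l .
\]
Given $\cK$, only the retired sets contribute to the first term. For each of them, use one bit to say whether its guess is its unique defective. If so, its layer outcomes are determined. If not, it contains an unlucky item, and we write them out in $Mn_S$ bits. Lemma \ref{lem:unlucky} gives
\begin{equation}\label{eq:ub}
H(Y\mid\cK)\le H_l+\mu+3\epsilon MW=H_l+\mu+3W/M .
\end{equation}

\emph{Lower bound.} We have $H(Y\mid\cK)\ge\sum_SH(Y_S\mid Y_{-S},\cK)$, where $Y_{-S}$ omits $Y_S$. Fix $S$. Let $X$ be the coins for layer $l$ on $S$, and let $\cD$ be $(Y_{-S},\cK)$ with $X$ removed. Then $X$ is independent of $(U,\cD)$.

Suppose that $S$ is active during round $j$ and that $U\cap S=\{u\}$. The conditional probability of the observed $Y_S$, given $(\cD,X)$, is $q_1+q_0$. Here $q_1$ is the posterior mass, given $\cD$, of the sets $U'$ that produce the same outcomes and contain $u$, and $q_0$ is the mass of those that produce the same outcomes and omit $u$.

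If $u\notin U'$, the coin for $u$ makes $U$ and $U'$ agree on each half-test with probability exactly $1/2$. Therefore $\ep[q_0\mid U,\cD]\le2^{-n_S}$.

The item $u$ always matches the checks. So if $S$ stays active, $u$ was not listed, which means $q_1<q_0$. In that case
\[
-\log(q_1+q_0)\ge n_S-1-\log(2^{n_S}q_0)\ge n_S-1-2^{n_S}q_0 .
\]
In all other cases we use the fact that minus the logarithm of a probability is non-negative. Taking expectations,
\[
H(Y_S\mid Y_{-S},\cK)\ge n_S\,\pr(S\text{ is single and stays active})-2\,\pr(S\text{ is positive}).
\]
Sum over $S$ and compare with \eqref{eq:ub}. The single sets contribute at most $H_l+3\mu+3W/M$. By Lemma \ref{lem:unlucky}, the other sets contribute at most $3\epsilon W\le W/M$.
\end{IEEEproof}

\subsection{Bounding the expected number of tests}

\begin{proposition}\label{prop:ach}
For $\kappa>1$ and $r\ge5$, we have $C_r(\kappa)\ge1/\Psi_{r-4}(\kappa)$.
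\end{proposition}

\begin{IEEEproof}
By Lemma \ref{lem:active}, the expected number of layer tests is at most
\begin{equation}\label{eq:layers}
\sum_{j=1}^m(l_j-l_{j-1})H_{l_{j-1}}+4W+3M\mu .
\end{equation}
We may assume $W>0$. By \eqref{eq:profile}, there is a random variable $Z\in\{1/M,\dots,1\}$ with $\pr(MZ>l)=H_l/W$ for $0\le l<M$, and it satisfies $MW\,\ep Z\le H+W$. The sum in \eqref{eq:layers} equals $MW\,\ep\up Z$ for the grid $s_j=l_j/M$.

Choose an $(r-3)$-grid by part 1 of Lemma \ref{lem:round}. Round its points down to multiples of $1/M$, and delete zeros and repeats. This does not increase $\up Z$. With the resulting $l_j$, the sum in \eqref{eq:layers} is at most $\gamma_1(H+W)+\gamma_0MW$, where $\gamma_1+\kappa\gamma_0=\Psi_{r-4}(\kappa)$.

The first stage, the checks and the tests of guesses cost on average at most
\[
\sum_b\mu_b(\epsilon_b^{-2}+rt_b+1)+O_M(\log H)\le W+O_{M,r}(\mu+\log H),
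\]
because the bracket grows polynomially in $b$ and $n_b$ grows exponentially. Since $d\log(eN_b/d)$ increases for $d\le N_b$, \eqref{eq:W} bounds the rest of the clean-up by
\[
c_0\sum_b\frac{\mu_b}{M}\big(Mn_b+\log(eM)\big)=O(W).
\]
Adding up and using \eqref{eq:W}, along any $\kappa$-dependent sequence,
\[
\limsup\ep T/H\le\Psi_{r-4}(\kappa)+O_{\kappa,r}(1/M).
\]

The algorithm succeeds unless it discards a defective, gives up, or has more than $\mu_b/M$ unlucky items in some bin $b$. By Lemma \ref{lem:unlucky} and Markov's inequality, the failure probability is at most
\[
\Hind/H^2+2\epsilon+\sum_b3M\epsilon_b\le o(1)+7/M .
\]
Letting $M\to\infty$ sufficiently slowly completes the proof.
\end{IEEEproof}

\subsection{Hiding the entropy}

A \emph{record} $y$ is a list of at most $N$ tests together with their outcomes, and $E_y$ is the event that $U$ produces these outcomes. There are $2^{O(N^2)}$ records. We shall choose priors that behave well on all records at once, and hence against every algorithm.

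Let $F$ be a sum of independent variables with values in $[0,\rho]$, and let $0<\theta\le1$. Then $\ep e^{\theta F/\rho}\le\exp((\theta+\theta^2)\ep F/\rho)$, so
\begin{equation}\label{eq:chernoff}
\pr\big(F>(1+\theta)\ep F+N^3\rho/\theta\big)\le e^{-N^3}.
\end{equation}

\begin{proposition}\label{prop:conv}
Let $\kappa>1$, and let $k\to\infty$ with $k=o(N)$. There is a $\kappa$-dependent sequence of priors on $k$-sets for which, for each fixed $r$, any $r$-stage algorithms with $\pr(\suc)\to1$ satisfy $\ep T\ge(\Psi_r(\kappa)-o(1))H$.
\end{proposition}

\begin{IEEEproof}
Let $Q$ be uniform on $k$-sets and $\beta=\log\binom Nk$. Both $k$ and $\log N$ are $o(\beta)$. For each integer $0\le n\le\beta$, let $P_n$ be the empirical distribution of $2^nN^5$ independent samples from $Q$. By \eqref{eq:chernoff} with $\theta=1/N$ and a union bound, we can fix the samples so that
\begin{equation}\label{eq:cover}
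P_n(E)\le(1+1/N)\,Q(E)+2^{-n}/N
\end{equation}
for all $n$ and all events $E$ of the form $E_y$ or $\{U=u\}$. In particular $P_n(u)\le3\cdot2^{-n}$.

To define the prior, draw $Z^*$ as in Lemma \ref{lem:round}, put $n=\lfloor\beta Z^*\rfloor$, and draw $U$ from $P_n$. Each $P_n$ has entropy $n+O(\log N)$, and $n$ takes at most $N+1$ values. So $H=\beta/\kappa+O(\log N)$. Also $\mu=k$, and $\Hind\le Nh(k/N)=(1+o(1))\beta$ by concavity. The sequence is therefore $\kappa$-dependent.

Consider a \emph{null run} of the algorithm, on a set drawn from $Q$ independently of $Z^*$. Let $T_1\le\dots\le T_r$ be the cumulative numbers of tests after its stages. For fixed $n$ and fixed coins, the transcript cut off after $n$ tests has at most $2^n$ possible values. Summing \eqref{eq:cover} over them shows that its laws under $P_n$ and $Q$ are within $2/N$ in total variation. We may thus couple the real run with the null run so that, except with probability $2/N$, they agree for the first $n$ tests. They then choose the same tests in every stage that begins after at most $n$ tests.

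Under $P_n$, the probability of succeeding with at most $n-\log N$ tests is at most $3/N$. Since $\pr(\suc)\to1$, the coupling gives $\pr(T_r\le n-\log N)\to0$. Fix $\delta>0$. The event $Z^*>1-\delta/2$ has positive probability and is independent of $T_r$, so $\pr(T_r<(1-\delta)\beta)\to0$.

Define an $r$-grid by $s_j=\min\{1,T_j/\beta\}$ for $j<r$, and $s_r=1$. It is independent of $Z^*$. Let $j$ be the least index with $s_j\ge Z^*$. Stage $j$ of the null run begins after at most $n$ tests. So, when the coupling holds and $T_r\ge(1-\delta)\beta$, the real run has
\[
T\ge T_j\ge(1-\delta)\beta\up{Z^*}.
\]
Part 2 of Lemma \ref{lem:round} gives $\ep T\ge(1-\delta)\beta\Psi_r(\kappa)/\kappa-o(\beta)$, and $\delta$ was arbitrary.
\end{IEEEproof}

Propositions \ref{prop:ach} and \ref{prop:conv} together prove Theorem \ref{thm:main}.

\begin{IEEEproof}[Proof of Corollary \ref{cor:limits}]
For fixed $\kappa$, both $\Psi_r$ and $\Psi_{r-4}$ equal $1+\sigma(\kappa)/(2r)+O(r^{-2})$. As $\kappa\to\infty$, \eqref{eq:phiprime} gives $1/\kappa\sim\Lambda e^{-\Lambda}$. Hence $\Lambda\sim\ln\kappa$ and $\sigma(\kappa)=\Lambda+1+o(1)$. In the limit of part 2, both $\Psi_r$ and $\Psi_{r-4}$ therefore tend to $1+\Delta g(\Delta)=1/\phi(\Delta)$.
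\end{IEEEproof}

\subsection{Constructing a flat prior}

We turn to Theorem \ref{thm:flat}. Put $K=e^L$ and
\[
\psi(x)=\int_0^x\big(\min\{K,1/v\}-1\big)\,dv,\qquad0\le x\le1 .
\]
Then $\psi(1)=L$, $0\le\psi'\le K-1$ and $\psi'(1)=0$. Since $\psi'(v)-\psi'(\xi)\le1/v-1/\xi$ for $v\le\xi$, we have
\begin{equation}\label{eq:curv}
\psi(\xi)-\psi(\alpha\xi)-(1-\alpha)\xi\psi'(\xi)\le\chi(\alpha),\qquad 0<\alpha,\xi\le1 .
\end{equation}

Let $a=\lceil\sqrt N\rceil$ and $D=\lceil\log\log N\rceil$. Let $\Omega$ be the family of $a$-subsets of the population, called \emph{blocks}. From now on $\beta=\log|\Omega|\sim\frac12a\log N$. Put
\[
\lambda=\frac{D\beta}{K-1},\qquad x_j=1-\frac jD,\qquad B_j=\lambda\big(L-\psi(x_j)\big)\qquad(0\le j\le D).
\]
Take a rooted tree of depth $D$ in which each node of depth $j-1$ has $m_j=\lceil N^42^{B_j-B_{j-1}}\rceil$ children. Label every node except the root with a block. The path to a uniformly random leaf gives a sequence $\omega=(\omega_1,\dots,\omega_D)$, and we set $U=\bigcup_j\omega_j$. Informally, $\lambda\psi(x)$ is the entropy left when only the last $xD$ blocks are unknown.

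Write $P$ for the law of $\omega$, and $Q$ for the uniform law on $\Omega^D$. A set of at most $Da$ items contains at most $2^{Da}$ blocks, and $\lambda\psi(x_j)\le(D-j)\beta$. So for every set $u$,
\begin{equation}\label{eq:atom}
Q(U=u\mid\omega_{\le j})\le2^{D^2a-\lambda\psi(x_j)} .
\end{equation}

The next lemma transfers bounds from $Q$ to $P$. A \emph{task} is a triple $(w,\cA,z)$, with $w\in\Omega^f$ for some $0\le f\le D$, $\cA\subseteq\Omega^D$ and $z>0$, such that
\[
Q(\cA\mid\omega_{\le j})\le z\,2^{B_j-B_f}\quad\text{for all $j>f$ and all $\omega_{\le j}$ extending $w$.}
\]

\begin{lemma}\label{lem:transfer}
Given $2^{O(N^2)}$ tasks, for large $N$ there is a labelling with the following property. If $(w,\cA,z)$ is one of the tasks and the path to a node $v$ is labelled $w$, then
\[
P(\cA\mid v)\le e\,Q(\cA\mid w)+eD^2z/N .
\]
\end{lemma}

\begin{IEEEproof}
Choose the labels independently and uniformly. For $j\ge f$, let $F_j$ be the average of $Q(\cA\mid\omega_{\le j})$ over the descendants of $v$ at depth $j$. Then $F_f=Q(\cA\mid w)$ and $F_D=P(\cA\mid v)$. Given the labels down to depth $j-1$, the variable $F_j$ has mean $F_{j-1}$. It is a sum of independent non-negative terms, each at most $z2^{B_j-B_f}/(m_{f+1}\cdots m_j)\le zN^{-4}$.

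Apply \eqref{eq:chernoff} with $\theta=1/D$, and take a union bound over the tasks, the $2^{O(N)}$ nodes, and $j$. Some labelling satisfies $F_j\le(1+1/D)F_{j-1}+Dz/N$ in every case. Iterating at most $D$ times gives the result.
\end{IEEEproof}

\subsection{Bounding the information gained in a stage}

For a record $y$ and $\omega\in E_y$, define
\[
\ell_y(x_j)=-\lambda^{-1}\log Q(E_y\mid\omega_{\le j}),
\]
and interpolate linearly on $[0,1]$. This measures what the record says about the last blocks when the earlier ones are known. Note that $\ell_y(0)=0$. Put $\eta=D^{-1/3}$.

\begin{lemma}\label{lem:stage}
The following holds for all large $N$. Fix $f<D$, $w\in\Omega^f$, a record $y$ with $Q(E_y\mid w)>0$, and a list of $\tau\lambda$ further tests. Let $y'$ be $y$ extended by these tests and their outcomes. Under $Q(\cdot\mid w,E_y)$, with probability at least $1-D^{-2}$:
\begin{enumerate}
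\item[(a)] on $[0,x_f]$, the function $\ell_{y'}$ is $(K-1)$-Lipschitz and is within $\eta$ of a concave function;
\item[(b)] $\ell_{y'}(x_j)\le\ell_y(x_j)+\tau J(x_j/x_f)+\eta$ for $f\le j<D$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $S\subseteq\{f+1,\dots,D\}$ and $o\in\{y,y'\}$, put $I_o(S)=-\log Q(E_o\mid\omega_i,\ i\notin S)$. Thus $\lambda\ell_o(x_j)=I_o(\{j+1,\dots,D\})$. Among the new tests, let $n_-$ be the number that are negative, and $n_+(S)$ the number that are positive and meet only blocks indexed by $S$. Write $\alpha=|S|/(D-f)$ and $\nu=\sqrt\beta$.

Call $\omega$ \emph{regular} if, for both $o$, all $S$, and all distinct $i,i'>f$ outside $S$,
\begin{align}
-\nu&\le I_o(S+i)-I_o(S)\le\beta,\label{eq:r1}\\
I_o(S+i+i')+I_o(S)&\le I_o(S+i)+I_o(S+i')+\nu,\label{eq:r2}\\
I_{y'}(S)-I_y(S)&\le n_-\log(1+\alpha)+n_+(S)\log(1+1/\alpha)+\nu\qquad(S\ne\emptyset).\label{eq:r3}
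\end{align}
If a variable has mass function $p$, and $q$ is any other mass function, then $p<2^{-\nu}q$ with probability at most $2^{-\nu}$. We apply this three times.
\begin{itemize}
\item Given $E_o$ and the blocks outside $S+i$, the observed $\omega_i$ has probability $2^{I_o(S+i)-I_o(S)-\beta}\le1$. Taking $q$ uniform gives \eqref{eq:r1}.
\item Given $E_o$ and the blocks outside $S+i+i'$, compare the law of $(\omega_i,\omega_{i'})$ with the product of its marginals. This gives \eqref{eq:r2}.
\item Given $E_y$ and the blocks outside $S$, the new outcomes have probability $2^{I_y(S)-I_{y'}(S)}$. Let $q$ make a test positive if it meets a known block, and otherwise positive independently with probability $\alpha/(1+\alpha)$. This gives \eqref{eq:r3}.
\end{itemize}
So $\omega$ is irregular with probability $O(D^22^{D-\nu})$.

Fix a regular $\omega$, and let $\bar I_o(n)$ be the average of $I_o(S)$ over $|S|=n$. By \eqref{eq:r2}, $\bar I_o(n)-\nu n^2/2$ is concave in $n$. Each positive test is counted in $n_+(S)$ for at most a fraction $\alpha$ of the sets $S$. Also $\log(1+\alpha)\le J(\alpha)$, since $(1-\alpha)\ln(1+\alpha)\le\alpha(1-\alpha)\le\alpha\ln(1/\alpha)$. So \eqref{eq:r3} gives
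\[
\bar I_{y'}(n)-\bar I_y(n)\le\tau\lambda J(\alpha)+\nu .
\]
As $\nu D^2=o(\eta\lambda)$, it remains to show that each $\lambda\ell_o(x_j)$ is likely to be within $\eta\lambda/3$ of $\bar I_o(D-j)$.

A uniformly random permutation of the last $D-f$ blocks preserves the law of $\omega$, the record $y'$, regularity and the averages. It replaces $I_o(\{j+1,\dots,D\})$ by $I_o(S)$, for a uniform $S$ of size $D-j$. By \eqref{eq:r1}, exchanging one element of $S$ changes $I_o(S)$ by at most $2\beta$. Revealing the elements of $S$ one at a time, Azuma's inequality \cite{mcdiarmid} bounds the probability of a deviation above $\eta\lambda/3$ by
\[
2\exp\Big(-\frac{(\eta\lambda/3)^2}{8D\beta^2}\Big)=2\exp\Big(-\frac{D^{1/3}}{72(K-1)^2}\Big).
\]
A union bound over $j$ and $o$ finishes the proof.
\end{IEEEproof}

In the limit these constraints give the following deterministic problem. One should think of $\xi_t$ as the fraction of blocks still undecoded after stage $t$.

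\begin{lemma}\label{lem:det}
Let $1=\xi_0\ge\dots\ge\xi_r\ge0$ and $\tau_1,\dots,\tau_r\ge0$. Let $\ell_0\equiv0,\ell_1,\dots,\ell_r$ be continuous functions vanishing at $0$. Suppose that $\ell_r(\xi_r)\ge\psi(\xi_r)$, and that for $1\le t\le r$:
\begin{enumerate}
\item[(i)] $\xi_t$ maximises $\psi-\ell_t$ on $[0,\xi_{t-1}]$;
\item[(ii)] $\ell_t$ is concave on $[0,\xi_{t-1}]$;
\item[(iii)] $\ell_t(\alpha\xi_{t-1})\le\ell_{t-1}(\alpha\xi_{t-1})+\tau_tJ(\alpha)$ for $0<\alpha\le1$.
\end{enumerate}
Then $\sum_t\tau_t\ge L\,\Gamma(L/r)$.
\end{lemma}

\begin{IEEEproof}
If $\xi_t=\xi_{t-1}$ for some $t<r$, delete step $t$ and add $\tau_t$ to $\tau_{t+1}$. The hypotheses persist. Since $\Gamma$ is non-decreasing, we may assume $\xi_t<\xi_{t-1}$ for all $1\le t<r$.

We claim that for $0\le t<r$,
\begin{equation}\label{eq:sat}
\ell_t(\xi_t)-\ell_t(x)\ge\psi'(\xi_t)(\xi_t-x),\qquad0\le x\le\xi_t .
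\end{equation}
For $t=0$ this holds because $\psi'(1)=0$. For $t\ge1$, (i) shows that the right derivative of $\ell_t$ at $\xi_t$ is at least $\psi'(\xi_t)$, and (ii) then gives \eqref{eq:sat}.

Put $V_t=\psi(\xi_t)-\ell_t(\xi_t)$, so that $V_0=L$ and $V_r\le0$. If $\xi=\xi_{t-1}>0$, then (i), (iii), \eqref{eq:sat} and \eqref{eq:curv} give
\[
V_t\ge\psi(\alpha\xi)-\ell_{t-1}(\alpha\xi)-\tau_tJ(\alpha)\ge V_{t-1}-\chi(\alpha)-\tau_tJ(\alpha).
\]
If $\xi=0$, the same bound holds since $V_t=V_{t-1}=0$. Summing, $L\le r\chi(\alpha)+J(\alpha)\sum_t\tau_t$ for every $\alpha$.
\end{IEEEproof}

\subsection{Controlling the success probability}

\begin{IEEEproof}[Proof of Theorem \ref{thm:flat}]
\emph{Choice of labelling.} For $w\in\Omega^f$ and a record $y$ with $Q(E_y\mid w)>0$, let $\cB(w,y)$ be the set of $\omega\in E_y$ that extend $w$ and satisfy
\begin{equation}\label{eq:front}
Q(E_y\mid\omega_{\le j})\le Q(E_y\mid w)\,2^{B_j-B_f}\quad\text{for all }j>f .
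\end{equation}
Any $\cA\subseteq\cB(w,y)$ forms a task with $z=Q(E_y\mid w)$, because a prefix violating \eqref{eq:front} has no extension in $\cA$. We apply Lemma \ref{lem:transfer} to three families of tasks, none of which depends on an algorithm.
\begin{enumerate}
\item For each set $u$, take $f=0$, $\cA=\{U=u\}$ and $z=2^{D^2a-\lambda L}$. This is a task by \eqref{eq:atom}.
\item For each $w$ with $f<D$, each $y$, and each list of at most $N$ further tests, let $\cA$ be the part of $\cB(w,y)$ on which the conclusion of Lemma \ref{lem:stage} fails.
\item For each $w$ and $y$ with $\ell_y(x_f)<\psi(x_f)-\eta$, and each $u$, let $\cA=\cB(w,y)\cap\{U=u\}$.
\end{enumerate}
In the second family $Q(\cA\mid w)\le D^{-2}z$, by Lemma \ref{lem:stage}. The same holds in the third family by \eqref{eq:atom}, since $D^2a=o(\eta\lambda)$. So in both families, for large $N$,
\begin{equation}\label{eq:bad}
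P(\cA\mid v)\le3D^{-2}\,Q(E_y\mid w).
\end{equation}

\emph{Properties of the prior.} The first family gives $P(U=u)\le2^{-(1-o(1))\lambda L}$ for every $u$. The tree has $2^{(1+o(1))\lambda L}$ leaves. So the sequence is flat, with $H\sim\lambda L$. Also $\mu\le Da=o(H)$, and
\[
\Hind\le Nh(Da/N)\sim D\beta=(K-1)\lambda\sim\kappa H .
\]

\emph{Following an algorithm.} Fix an $r$-stage algorithm with the stated budget, which is below $N$ for large $N$. By fixing its coins we may take it to be deterministic. Let $y_t$ be its record after stage $t$, let $\ell_t=\ell_{y_t}$, and let $\tau_t\lambda$ be the size of stage $t$. Put $f_0=0$, and let $f_t$ be an index $j\ge f_{t-1}$ that maximises $\psi(x_j)-\ell_t(x_j)$. This maximality implies \eqref{eq:front}, so $\omega\in\cB(\omega_{\le f_t},y_t)$ for $0\le t\le r$.

Fix $t$ and a node $v$ of depth $f$ with label sequence $w$. The events $E_y$ for the possible values $y$ of $y_t$ are disjoint, so $\sum_yQ(E_y\mid w)\le1$. Each such $y$ determines the next stage, or the output if $t=r$. Sum \eqref{eq:bad} over these $y$, average over $v$, and sum over $f$ and $t$. We find that, outside an event of probability $O(r/D)$:
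\begin{itemize}
\item every stage $t$ with $f_{t-1}<D$ satisfies (a) and (b) of Lemma \ref{lem:stage} with $f=f_{t-1}$;
\item if the output is correct, then $\ell_r(x_{f_r})\ge\psi(x_{f_r})-\eta$.
\end{itemize}

\emph{Passing to the limit.} Suppose that $\pr(\suc)\not\to0$. Then for infinitely many $N$ there is an $\omega$ with a correct output and both properties above. Make each $\ell_t$ constant to the right of $x_{f_{t-1}}$. These functions vanish at $0$ and are uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, along a subsequence they converge uniformly, and the numbers $\tau_t$ and $x_{f_t}$ converge too. Since $\eta\to0$ and $D\to\infty$, the limits satisfy the hypotheses of Lemma \ref{lem:det}. However, the budget gives $\sum_t\tau_t\le L(\Gamma(L/r)-\delta)$, a contradiction.

\emph{The size of $\Gamma$.} The function $J$ is concave, with $J(1)=1$ and $J'(1)=1-1/(2\ln2)>1/4$. So $J(1-v)\le1-v/4$. Also $\chi(1-v)\le v^2$ for $0\le v\le1/2$. Taking $\alpha=1-\Delta/8$ and $\alpha=e^{-\Delta}$ in \eqref{eq:Gamma} gives, respectively,
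\[
\Gamma(\Delta)\ge1+\frac{\Delta}{64}\quad(\Delta\le4),\qquad\qquad
\Gamma(\Delta)\ge\frac{e^\Delta-1}{\Delta\log(1+e^\Delta)} .
\]
As $\Gamma$ is non-decreasing, $\Gamma(\Delta)\ge e^{c\Delta}$ for an absolute $c>0$. Finally $L>\ln\kappa$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:fixed}]
For fixed coins, at most $2^{(1-\delta)H}$ sets can be output within $(1-\delta)H$ tests. So every algorithm satisfies
\begin{equation}\label{eq:count}
\pr\big(\suc,\ T\le(1-\delta)H\big)\le\pr\big(\log(1/P(U))<(1-\delta/2)H\big)+2^{-\delta H/2}\to0 .
\end{equation}
This is the converse. Next apply Proposition \ref{prop:ach} with $r\to\infty$ sufficiently slowly. We obtain algorithms within the stage limit that have $\pr(\suc)\to1$ and $\ep T\le(1+o(1))H$. Together with \eqref{eq:count}, this forces $T/H\to1$ in probability. Stopping before the budget $(1+\delta)H$ is exceeded thus changes $\pr(\suc)$ by $o(1)$. The last assertion follows from Theorem \ref{thm:flat}.
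\end{IEEEproof}

\section{Results}

For $\kappa=2$ we have $\Lambda=0$, and Theorem \ref{thm:main} reads
\[
\frac{r-4}{r-3}\le C_r(2)\le\frac r{r+1}.
\]
The table evaluates the two bounds of Theorem \ref{thm:main} for further values, rounded to three places.

\begin{center}
\begin{tabular}{r|cc|ccc}
$\kappa$ & $\Lambda$ & $\sigma(\kappa)$ & $r=10$ & $r=20$ & $r=50$\\\hline
$2$ & $0$ & $2$ & $0.857$--$0.909$ & $0.941$--$0.952$ & $0.979$--$0.980$\\
$10$ & $3.19$ & $4.56$ & $0.686$--$0.797$ & $0.868$--$0.893$ & $0.952$--$0.955$\\
$100$ & $6.27$ & $7.46$ & $0.524$--$0.683$ & $0.789$--$0.828$ & $0.922$--$0.928$
\end{tabular}
\end{center}

For instance, when $\kappa=100$, treating the items as independent suggests a cost of $100H$ tests. Ten stages bring the expected cost asymptotically below $2H$, whatever the form of the dependence.

\section{Discussion}

For sparse priors, dependence does not lower the fully adaptive capacity, but it does raise the number of stages needed to approach it. Theorem \ref{thm:main} gives this number, for every target rate, to within four. As $\kappa\to\infty$, a rate $R<1$ takes $(1+o(1))(\ln\kappa)/\Delta$ stages, where $\Delta/(e^\Delta-1)=R$.

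Three questions remain. First, we have not found the exact capacity for flat priors alone. In terms of expected tests it lies between $1/\Psi_{r-4}(\kappa)$ and $1/\Gamma(L/r)$, and for fixed $\kappa$ both bounds are $1-\Theta(1/r)$.

Second, $C_r(\kappa)$ is a guarantee over a class of priors, and our extremal examples are random codes. A particular Markov model may need fewer stages. It would be interesting to know whether a Markov random field of bounded degree can require an unbounded number.

Third, Algorithm 1 uses exact posterior probabilities, and we make no claim that these can be computed quickly. We do not know for which priors the same rates can be reached in polynomial time.

\end{document}
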